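# Cycle spinning of tree-structured wavelet estimators: a maxiset gain at exactly one rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether Vertical Block Thresholding estimators recover more functions when they are averaged over all origins of the dyadic grid. We work in the Haar basis, at the rates $\lambda_\epsilon^{4s/(1+2s)}$, $s>0$. Averaging enlarges the maxiset of the CART estimator if and only if $s=1$. For $s\ne1$, the averaged Hard Tree estimator is the best averaged rule, but its maxiset is that of Hard thresholding, which is strictly smaller than before averaging. For $s=1$, every averaged rule attains the rate at a damped Doppler signal, while every unaveraged rule misses it. The Hard Tree estimator therefore remains ideal in the enlarged family at every rate but one.

**AMS subject classifications:** 62G05, 62G20, 41A25, 42C40.

**Keywords and phrases:** CART, cycle spinning, Haar basis, maxisets, saturation, tree structure.

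## 1. Introduction

Tree-structured wavelet estimators keep a coefficient only together with its ancestors. Two examples are the CART estimator of Donoho [8] and the Hard Tree estimator of Autin [2]. Autin, Freyermuth and von Sachs [3] embedded both in the *Vertical Block Thresholding* (VBT) family, which compares $\ell_p$-means over subtrees with a threshold. They computed the maxiset of each member, that is, the set of functions it estimates at a given rate. The Hard Tree estimator has the largest one and is called *ideal*.

These estimators depend on the origin of the dyadic grid. The usual remedy is the *cycle spinning* of Coifman and Donoho [5], which averages over all origins. In the Haar basis it turns a regression tree into a forest. Does this enlarge the maxisets? Does the Hard Tree estimator stay ideal when the averages are allowed to compete?

Jensen's inequality bounds the risk of an average from above. A maxiset also requires a converse, and the errors made at different origins can cancel. For partitions that do not depend on the data, this cancellation doubles the order of approximation (Scott [15], Arlot and Genuer [1]). The converse theorems of [2, 3, 14] read the bias in one orthonormal basis, so they do not apply. For redundant systems, approximation spaces of spline frames were studied by Gribonval and Nielsen [12], and extremes of the noise by Haltmeier and Munk [13]. We know of no earlier determination of the maxiset of a cycle-spun estimator.

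We show that the answers depend on the rate, and that a single rate is exceptional. At the smoothness $s=1$, averaging takes every member of the family outside the ideal maxiset. At every smaller or larger smoothness it takes none of them outside, and it leaves the maxiset of CART unchanged.

Sections 2 and 3 describe the model and the estimators, and Section 4 recalls the known maxisets. The main results are Theorems 5.1 and 5.2 and Corollary 5.1. Section 6 concludes, and Section 7 contains the proofs.

## 2. Model and background

### 2.1. Wavelet setting and model

Functions are defined on the circle $\mathbb R/\mathbb Z$. For $j\ge0$ put
$$\psi_{j,x}=2^{j/2}\big(\mathbf 1_{[x,x+2^{-j-1})}-\mathbf 1_{[x+2^{-j-1},x+2^{-j})}\big).$$
The Haar basis with origin $a$ consists of the constant $1$ and the $\psi_{j,a+k2^{-j}}$, $0\le k<2^j$. Their supports are the *nodes* of a binary tree. Each node counts among its own ancestors and descendants. A *tree* is a set of nodes closed under taking ancestors.

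A node $\nu$ with origin $0$ is called *standard*. We write $|\nu|$ for its level, $I_\nu$ for its interval and $\theta_\nu(g)$ for the coefficient of $g$. We abbreviate $\theta_\nu(f)$ to $\theta_\nu$.

As in [3], fix $m\ge4\sqrt3$ and set
$$\lambda=\lambda_\epsilon=m\epsilon\sqrt{\log(1/\epsilon)},\qquad 2^{-J}\le\lambda^2<2^{1-J},\quad J\in\mathbb N.$$
The noise level $\epsilon$ is always small, and $\lambda^2\asymp\epsilon^2J$. Let $\mathbb D=2^{-J}\mathbb Z/\mathbb Z$, let $V_J$ be the space of step functions with jumps in $\mathbb D$, and let $f_J$ be the projection of $f\in L_2$ on $V_J$. The part of the white noise model that the estimators use is
$$Y=f_J+\epsilon Z,$$
where $Z$ is a standard Gaussian vector of $V_J$. For each $a\in\mathbb D$, the constant and the wavelets with origin $a$ and level below $J$ form a basis of $V_J$. The coefficients of $Y$ are called *empirical*.

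### 2.2. Tree-structured wavelet estimators

We use the description of VBT given by Lemma 8.3 of [3]. Fix $1\le p\le\infty$ and $a\in\mathbb D$. A node is *alive* if it is the root of a connected set of nodes, of levels below $J$, on which the $\ell_p$-mean of the empirical coefficients exceeds $\lambda$. The tree $\mathcal T_{p,a}$ consists of the nodes all of whose ancestors are alive.

The estimator $\hat f_{p,a}$ keeps the mean of $Y$ and the coefficients in $\mathcal T_{p,a}$, and discards the others. Equivalently, it averages $Y$ on each *cell*, that is, on each maximal node outside $\mathcal T_{p,a}$.

The estimators of [3] are $\hat f_p=\hat f_{p,0}$. CART is $\hat f_2$ and the Hard Tree estimator is $\hat f_\infty$. We write $\hat f_H$ for Hard thresholding at $\lambda$ on the levels below $J$.

## 3. Cycle-spun vertical block thresholding estimators

**Definition 3.1.** With $\operatorname{Av}$ denoting the average over $a\in\mathbb D$, the *cycle-spun VBT estimator* is
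$$\bar f_p=\operatorname{Av}\hat f_{p,a}.$$

Each $\psi_{j,x}$, $x\in\mathbb D$, belongs to $2^j$ of the bases. Let $w_j(x)\in[0,1]$ be the proportion of these in which it is kept. Then
$$\bar f_p=\int Y+AY,\qquad Ag=\sum_{j<J}2^{j-J}\sum_{x\in\mathbb D}w_j(x)\langle g,\psi_{j,x}\rangle\psi_{j,x}.\tag{1}$$

We use three properties of the trees. Here $\hat\theta$ denotes the empirical coefficients at origin $a$.

- **(P1)** A kept node has a descendant with $|\hat\theta|>\lambda$. For $p=\infty$ the converse holds.
- **(P2)** If a set $\mathcal U$ of discarded nodes contains the discarded ancestors of its elements, then $\sum_{\mathcal U}|\hat\theta|\le\lambda|\mathcal U|$. In particular, a coefficient $d$ levels below its cell satisfies $|\hat\theta|\le(1+d)\lambda$, and no discarded coefficient exceeds $J\lambda$.
- **(P3)** $\mathcal T_{2,a}$ minimizes $\sum_{T^c}\hat\theta^2+\lambda^2|T|$ over trees $T$.

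Property (P1) is immediate. Property (P2) holds because cells are not alive and $\ell_p$-means dominate $\ell_1$-means. Property (P3) is the identification of $\hat f_2$ with CART [3, 8].

## 4. Maxiset approach

For $s>0$ put $r=2/(1+2s)$ and $u=s/(1+2s)$, so that $4s/(1+2s)=2-r=4u$. The maxiset of an estimator is
$$MS(\hat f)=\big\{f:\ \mathbb E\|\hat f-f\|_2^2=O(\lambda^{2-r})\text{ as }\epsilon\to0\big\}.$$
An estimator is *ideal* in a family if its maxiset contains those of all the members.

The Besov space $\mathcal B=\mathcal B^u_{2,\infty}$ and the weak Besov space $W_r$ are defined by
$$\sum_{|\nu|\ge j}\theta_\nu^2=O(2^{-2uj})\qquad\text{and}\qquad N(t):=\#\{\nu:|\theta_\nu|>t\}=O(t^{-r}),$$
respectively. Thus $f\in\mathcal B$ means $\|f-f_J\|_2^2=O(\lambda^{2-r})$. Also, $f\in W_r$ implies $\sum\theta_\nu^2\mathbf 1\{|\theta_\nu|\le t\}=O(t^{2-r})$. For a standard tree $T$ put $b(T)=\sum_{\nu\notin T}\theta_\nu^2$.

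We use two known results.

- $MS(\hat f_H)=\mathcal B\cap W_r$ (Kerkyacharian and Picard [14]; see [2, Theorem 5.1]).
- Let $T_p(\lambda)$ be the tree that VBT selects at origin $0$ from the noiseless coefficients. Then $f\in MS(\hat f_p)$ if and only if $b(T_p(\lambda))=O(\lambda^{2-r})$. These maxisets increase with $p$ [3, Theorem 5.1 and Proposition 5.2].

## 5. Main results

### 5.1. Functional spaces: definitions and embeddings

**Definition 5.1.** Let $\sigma_n$ be the $L_2$-distance from $f$ to the step functions with at most $n$ pieces. We write $f\in\mathcal A^s$ if $\sigma_n=O(n^{-s})$. We write $f\in\mathcal A^s_{\rm tree}$ if there are standard trees $T_n$ with $|T_n|=O(2^{nr})$ and $b(T_n)=O(2^{-n(2-r)})$.

**Proposition 5.1.** *For every $s>0$, we have $W_r=\mathcal A^s$ and $MS(\hat f_H)\subsetneq MS(\hat f_\infty)$.*

The identity is classical (see DeVore [7]). The inclusion is from [2], where strictness is shown after weakening the Besov condition. We include short proofs of both. For $s>1$ these spaces contain no nonconstant $C^1$ function, but they contain all step functions and many functions with infinitely many jumps.

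### 5.2. Maxiset results

**Theorem 5.1.** *Let $s>0$ with $s\ne1$. Then, for every $1\le p\le\infty$,*
$$MS(\bar f_p)\subseteq MS(\bar f_\infty)=\mathcal B\cap W_r,$$
*and*
$$MS(\bar f_2)=MS(\hat f_2)=\mathcal B\cap\mathcal A^s_{\rm tree}.$$
*The inclusions $\mathcal B\cap W_r\subseteq MS(\bar f_\infty)$ and $MS(\hat f_2)\subseteq MS(\bar f_2)$ also hold for $s=1$.*

The exclusion of $s=1$, where the rate is $\lambda^{4/3}$, is necessary. The example is a version of the Doppler signal of Donoho and Johnstone [9].

**Theorem 5.2.** *Let*
$$f(x)=\frac{\sqrt{|x|}\,\sin(\pi/x)}{\log(1/|x|)},\qquad 0<|x|\le\tfrac12 .$$
*There are $c,C>0$ such that, for all small $\epsilon$, all $1\le p\le\infty$ and all $a\in\mathbb D$,*
$$\mathbb E\|\bar f_p-f\|_2^2\le C\lambda^{4/3},\qquad \mathbb E\|\hat f_{p,a}-f\|_2^2\ge c\,\lambda^{4/3}\log^{1/3}(1/\epsilon).$$

**Corollary 5.1.**

1. *The inclusion $MS(\hat f_2)\subseteq MS(\bar f_2)$ is strict if and only if $s=1$.*
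2. *$\hat f_\infty$ is ideal in $\{\hat f_p,\bar f_p:1\le p\le\infty\}$ if and only if $s\ne1$.*
3. *For $s\neq1$, $MS(\bar f_\infty)=MS(\hat f_H)\subsetneq MS(\hat f_\infty)$.*

*Proof.* Combine the two theorems with Proposition 5.1 and Section 4. □

Informally, the errors of the shifted trees cancel where the signal looks like a slope, and step functions approximate a slope at exactly the order $n^{-1}$. For $s<1$ the proof shows that the average is too smooth to reproduce what the trees miss. For $s>1$ it shows that the average, where it varies, cannot be approximated by step functions as fast as the signal can.

**Remark 5.1.** For $s<1$, the proof that $MS(\bar f_p)\subseteq W_r$ uses only (1) and the first part of (P1). It therefore also covers the cycle-spun Hard thresholding estimator of [5].

## 6. Conclusions

Cycle spinning improves the maxiset of CART, and displaces the ideal VBT estimator, only at the saturation order of the Haar basis. At all other rates the choice $p=\infty$ remains best after averaging, although averaging strictly reduces its maxiset.

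Our results are asymptotic, and we report no simulations. We have not characterized the maxisets at $s=1$. For $p\notin\{2,\infty\}$ and $s\ne1$ we prove only an inclusion. For wavelets with $V$ vanishing moments, the natural candidate for an exceptional value is $s=V$, but we have not treated that case.

## 7. Appendix

The constants $c,C>0$ may depend on $s,m,f$, but not on $\epsilon,a,p$. For an arc $I$ put $\operatorname{osc}_I(g)=\min_{v\in\mathbb R}\|g-v\|_{L_2(I)}$.

Let $\Omega$ be the event that $\epsilon|\langle Z,\varphi\rangle|\le\lambda/2$ for all $\varphi=\psi_{j,x}$ with $j<J$ and all $\varphi=2^{j/2}\mathbf 1_{[x,x+2^{-j})}$ with $j\le J$, where $x\in\mathbb D$. Then
$$\mathbb P(\Omega^c)\le CJ2^J\epsilon^{m^2/8}\le C\epsilon^4.$$
All losses are at most $\|f\|_2^2+\epsilon^2\|Z\|_2^2$. By Cauchy–Schwarz, $\Omega^c$ contributes $O(\epsilon^2)$ to each risk.

### 7.1. Technical lemmas and their proofs

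We have $|\langle\psi_{i,y},\psi_{j,x}\rangle|\le2^{-|i-j|/2}$. This product vanishes unless the support of the finer wavelet contains a jump of the other. Hence, for $i,j<J$,
$$2^{j-J}\sum_{x\in\mathbb D}|\langle\psi_{i,y},\psi_{j,x}\rangle|\le\begin{cases}C2^{-3(i-j)/2},&j\le i,\\ C2^{-(j-i)/2},&j\ge i.\end{cases}\tag{2}$$

Let $\nu$ be standard of level $j$, and call $x$ *near* $\nu$ if $\operatorname{dist}(x,I_\nu)\le4\cdot2^{-j}$. Let $\Theta_\nu(g)$ be the supremum of $|\langle g,\psi_{j,x}\rangle|$ over $x$ near $\nu$. For $j<J$, a *packet* at $\nu$ is a sum $2^{j-J}\sum v(x)\psi_{j,x}$ over the $x\in\mathbb D$ near $\nu$. Its *size* is $(2^{j-J}\sum v(x)^2)^{1/2}$.

The first lemma is an almost-diagonal estimate of the kind used in [11].

**Lemma 7.1.** *(a) For $0<q\le\infty$, $\|\Theta(g)\|_{\ell_q}\le C_q\|\theta(g)\|_{\ell_q}$. The same holds at any origin.*

*(b) Let $2/3<q\le\infty$, and let $g$ be a sum of packets, at most two per node. Then $\|\theta(g)\|_{\ell_q}$ is at most $C_q$ times the $\ell_q$-norm of their sizes.*

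*Proof.* (a) Choose any $x_\nu$ near each $\nu$, and consider the matrix $\theta_\mu(\psi_{|\nu|,x_\nu})$. Each row and each column has $O(1)$ nonzero entries per level, bounded by $2^{-d/2}$ when the levels differ by $d$. Use the $q$-triangle inequality if $q\le1$, and Schur's test if $q\ge1$.

(b) Take a packet of size one. At $d$ levels above it, it has $O(1)$ nonzero coefficients, each $O(2^{-d/2})$. At $d$ levels below, it has $O(2^d)$ nonzero coefficients, whose moduli sum to $O(2^{-d/2})$. For $q\le1$, Hölder's inequality bounds the sum of their $q$-th powers by $C2^{d(1-3q/2)}$, which is summable.

Conversely, a fixed wavelet has nonzero products with $O(1)$ packets per level, each $O(2^{-d/2})$ times the size. Schur's test gives the case $q\ge1$. □

**Lemma 7.2.** *There is an absolute $\rho<1$ such that, for every point $z$ and every $g\in L_2$,*
$$\sum_{j=4}^{J-4}2^{j-J}\sum_{x\in\mathbb D,\ \operatorname{dist}(x,z)\le2^{1-j}}\langle g,\psi_{j,x}\rangle^2\le\rho\|g\|_2^2 .$$

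*Proof.* Use a coordinate centred at $z$, and extend $g$ from $[-1/2,1/2)$ to $\mathbb R$ by zero. The left side is $\operatorname{Av}\|P_ag\|_2^2$, where $P_a$ projects on the wavelets of the sum that belong to origin $a$. Those of level $j$ are supported in $\{|y|\le3\cdot2^{-j}\}$.

Put $\tau=33/32$ and fix $y\ne0$. Let $i$ be the largest level in the sum with $3\cdot2^{-i}\ge|y|$. If there is none, $P_ag$ vanishes at $y$ and at $\tau y$. Otherwise, a jump of $P_ag$ between $y$ and $\tau y$ must lie in $a+2^{-i-1}\mathbb Z$. This happens for a proportion of origins at most
$$2^{i+1}(|y|/32+2^{-J})<1/2.$$

So, with $g_a=g-P_ag$, we have $g(y)-g(\tau y)=g_a(y)-g_a(\tau y)$ for at least half of the origins. Integrating in $y$ gives
$$8\operatorname{Av}\|g_a\|_2^2\ge\|g-g(\tau\cdot)\|_2^2\ge(1-\tau^{-1/2})^2\|g\|_2^2.\qquad\square$$

Say that $a$ *cuts* the standard node $\nu$ if the interior of $I_\nu$ contains an endpoint of a cell of $\hat f_{p,a}$. Let $\pi_\nu$ be the proportion of such origins. Let $\Phi_a$ be the primitive of $Y-\hat f_{p,a}$ that vanishes at all endpoints of cells.

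**Lemma 7.3.** *For $|\nu|=j<J$,*
$$\operatorname{Av}\Big[\mathbf 1\{a\text{ cuts }\nu\}\sup_{I_\nu}|\Phi_a|\Big]\le C\lambda2^{-j/2},\qquad|\theta_\nu(\bar f_p)-\pi_\nu\theta_\nu(Y)|\le C\lambda .$$
*There is also a constant $C_1$ such that $|\theta_\nu(Y)|>C_1J\lambda$ implies $\pi_\nu=1$.*

*Proof.* Suppose that $a$ cuts $\nu$. Each $x\in I_\nu$ lies in a cell, of some level $l_0$, with an endpoint in the interior of $I_\nu$. At each level $l\ge l_0$, at most one wavelet contributes to $\Phi_a(x)$. By (P2),
$$|\Phi_a(x)|\le\lambda\sum_{l\ge l_0}(1+l-l_0)2^{l/2}\min(2^{-j},2^{-l})\le C\lambda2^{-j/2}\big(1+(j-l_0)_+\big).$$
If $j-l_0\ge d$, the interior of $I_\nu$ meets $a+2^{d-j}\mathbb Z$. This holds for a proportion at most $2^{-d}$ of the origins, and the first bound follows.

If $a$ does not cut $\nu$, then $\theta_\nu(\hat f_{p,a})=0$. In all cases $\theta_\nu(Y-\hat f_{p,a})$ is $2^{j/2}$ times a second difference of $\Phi_a$. This gives the second bound.

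Finally, (P2) and Lemma 7.1(a) with $q=\infty$ give $|\theta_\nu(Y-\hat f_{p,a})|\le C_1J\lambda$ for every $a$. This proves the last claim. □

**Lemma 7.4.** *Let $E$ be a finite nonempty set such that $\operatorname{osc}_G(f)\le\lambda/2$ on each complementary arc $G$. On $\Omega$, if $x\in\mathbb D$ and $d=\operatorname{dist}(x,E)\ge2^{-J}$, the jump of $\bar f_p$ at $x$ is at most $C\lambda2^{-J}d^{-3/2}$ in modulus.*

*Proof.* Let $i$ be minimal with $2^{-i}\le d$. Wavelets supported in $[x-2^{-i},x+2^{-i}]$ have empirical coefficients at most $\lambda$ in modulus. By (P1), only levels below $i$ contribute to the jump of $\hat f_{p,a}$ at $x$.

Let $j\ge0$ be minimal with $x\in a+2^{-j}\mathbb Z$. Each value of $j$ occurs for a proportion at most $2^{j-J}$ of the origins. There is no jump if $j>i$. There is also none if $j\ge1$ and the node of level $j-1$ with midpoint $x$ is discarded.

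In the remaining case, write $\hat f_{p,a}$ near $x$ as the full expansion of $Y$ below level $i$, minus the discarded terms. The full expansion jumps by
$$2^{(i+1)/2}|\langle Y,\psi_{i-1,x-2^{-i}}\rangle|\le C\lambda2^{i/2}.$$
At each level $l\in[j,i)$, at most two discarded wavelets jump at $x$. Their cells have level at least $j$, so (P2) bounds their coefficients by $(1+l-j)\lambda$.

The jump of $\hat f_{p,a}$ is therefore at most $C(1+i-j)\lambda2^{i/2}$. Multiply by $2^{j-J}$ and sum over $j\le i$. □

**Lemma 7.5.** *Let $G$ be an arc and $j\le J$. Suppose that $\operatorname{osc}_I(f)\le\lambda/2$ for every arc $I$ of length $2^{-j}$ meeting $G$. On $\Omega$, $\hat f_{p,a}$ is constant on each node with origin $a$ and level $j$ that meets $G$, and*
$$\|\hat f_{p,a}-f\|^2_{L_2(G)}\le C\lambda^2(2^j|G|+J^2).$$

*Proof.* The first claim follows from (P1). There are $n\le2^j|G|+2$ such nodes. Averaging $Y$ on each gives a squared error at most $n\lambda^2$. It remains to bound the empirical energy of their discarded strict ancestors.

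There are at most $n2^{l-j}+2$ ancestors at level $l$. By (P2), the moduli of any $k$ of the discarded coefficients sum to at most
$$\lambda\sum_{l<j}\min(k,n2^{l-j}+2)\le C\lambda\big(J+k+k\log_+(n/k)\big).$$
So the $k$-th largest is at most $C\lambda(J/k+1+\log_+(n/k))$. Square and sum over $k\le n+2J$. □

The last lemma uses the tree expansion argument of Cohen, Dahmen and DeVore [4].

**Lemma 7.6.** *Let $T_0,\dots,T_n$ be standard trees with $|T_i|\le M2^{ir}$ and $b(T_i)\le B2^{-i(2-r)}$, where $M\ge1$ and $B\ge\|f\|_2^2$. On $\Omega$, for every $a\in\mathbb D$,*
$$\lambda^2|\mathcal T_{2,a}|+\|\hat f_{2,a}-f_J\|_2^2\le C\big(\lambda^2M2^{nr}+B2^{-n(2-r)}\big).$$

*Proof.* Taking unions, we may assume that the $T_i$ increase. Let $v_i$ be the part of $f$ on $T_i\setminus T_{i-1}$, with $T_{-1}=\emptyset$.

At origin $a$, select each node $\mu$ whose closed interval contains a jump of a wavelet $\nu\in T_i$ with $|\mu|\le|\nu|+2(n-i)$, for some $i$. These nodes form a tree $T$. Those with $|\mu|\le|\nu|$ touch a node of $T_i$ of their own level. Hence
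$$|T|\le C\sum_{i\le n}(1+n-i)|T_i|\le CM2^{nr}.$$

Outside $T$, the coefficients of $v_i$ involve only level differences above $2(n-i)$. As in Lemma 7.1(a), their $\ell_2$-norm is at most $C2^{i-n}\|v_i\|_2$. Summing over $i$, the energy $\beta$ of $f$ outside $T$ is at most $CB2^{-n(2-r)}$.

Now restrict to levels below $J$ and write $\mathcal T=\mathcal T_{2,a}$. In (P3), compare $\mathcal T$ with $\mathcal T\cup T$ and with $\mathcal T\cap T$. This gives
$$\sum_{T\setminus\mathcal T}\hat\theta^2\le\lambda^2|T|,\qquad\lambda^2|\mathcal T\setminus T|\le\sum_{\mathcal T\setminus T}\hat\theta^2\le2\beta+\tfrac12\lambda^2|\mathcal T\setminus T|.$$
Since every noise coefficient is at most $\lambda/2$, the lemma follows. □

### 7.2. Proof of Proposition 5.1

If $f\in W_r$, its mean and its $k$ largest terms give a step function with $O(k)$ pieces and error $O(k^{-s})$.

Conversely, let $f\in\mathcal A^s$. Take step functions $g_i$ with $O(2^{ir})$ pieces and $\|f-g_i\|_2^2\le C2^{-i(2-r)}$. The function $|I|^{-1/2}\mathbf 1_I$ has at most two nonzero coefficients at level $j$, each at most $\min(2^j|I|,2^{-j}/|I|)^{1/2}$. With $q=r/2$, Hölder's inequality gives $\|\theta(g_i-g_{i-1})\|_{\ell_q}^q\le C2^{i(r-q)}$. Hence
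$$N(2^{-n})\le C2^{nq}\|\theta(g_n)\|_{\ell_q}^q+C4^n\|f-g_n\|_2^2\le C2^{nr}.$$

The inclusion of the maxisets follows from (P1) and Section 4. For strictness, choose integers $n_L\ge L/(2s)$, $L\ge1$, with $n_{L+1}>n_L+L$, and put $H_L=2^{-n_L/r}$. Below each node of level $n_L$, follow the leftmost path. Give it the coefficients $H_L/\sqrt L$ at levels $n_L,\dots,n_L+L-1$, and $H_L$ at level $n_L+L$. All other coefficients vanish.

If $\lambda<H_L$, then $n_L+L<J$ and $T_\infty(\lambda)$ contains these paths. So
$$b(T_\infty(\lambda))\le\sum_{H_L\le\lambda}2H_L^{2-r}\le C\lambda^{2-r}.$$
But $L2^{n_L}(H_L/\sqrt L)^r=L^{1-r/2}\to\infty$, so $f\notin W_r$. □

### 7.3. Proof of Theorem 5.1

All the estimators lie in $V_J$, so their maxisets lie in $\mathcal B$.

#### 7.3.1. Sufficiency, for every $s$

Let $f\in\mathcal B\cap W_r$. Split its coefficients at height $ct$, and apply Lemma 7.1(a) with $q=\infty$ and $q=r/2$. This gives $\#\{\nu:\Theta_\nu(f)>t\}\le Ct^{-r}$, so the weak bound holds uniformly in the origin.

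On $\Omega$, $\hat f_{\infty,a}$ discards, below level $J$, only true coefficients of modulus at most $3\lambda/2$. Its tree lies in the deterministic tree spanned by those above $\lambda/2$, which has at most $CJ\lambda^{-r}$ nodes. Its risk is thus at most $C(\lambda^{2-r}+\epsilon^2J\lambda^{-r})\le C\lambda^{2-r}$. Jensen's inequality gives $f\in MS(\bar f_\infty)$.

Lemma 7.6 with $2^{-n}\asymp\lambda$ likewise shows that $\mathcal B\cap\mathcal A^s_{\rm tree}$ lies in $MS(\hat f_2)$ and in $MS(\bar f_2)$.

Conversely, let $f\in MS(\hat f_2)$ and put $S_n=T_2(2^{-n})$. By Section 4, $b(S_n)\le C2^{-n(2-r)}$. By (P3), $|S_n|-|S_{n-1}|\le4^nb(S_{n-1})\le C2^{nr}$. Hence $MS(\hat f_2)=\mathcal B\cap\mathcal A^s_{\rm tree}$.

#### 7.3.2. Necessity of $W_r$ for $s<1$

Here $r>2/3$. Fix $2/3<\kappa<q<\min(r,1)$, and suppose that $f\in MS(\bar f_p)\setminus W_r$. Taking near-maximizers of $t^rN(t)$ on $[t_0,\infty)$ as $t_0\to0$, we get a sequence $t\to0$ such that, with $n=N(t)$,
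$$nt^r\to\infty,\qquad N(t')\le2n(t/t')^r\quad\text{for }t'\ge t.$$
In particular, $\sum|\theta_\nu|^q\mathbf 1\{|\theta_\nu|>t\}\le Cnt^q$. Choose $\epsilon$ so that $\lambda=Kt$, where $K$ is large. The constants below do not depend on $K$.

*Step 1: the kept wavelets lie near few points.* Define
$$\Theta^*_\nu=\sum_{\mu\text{ ancestor of }\nu}2^{-3(|\nu|-|\mu|)/2}\Theta_\mu(f)+\sum_{d\ge1}2^{-d/2}\max_\mu\Theta_\mu(f).$$
The maximum is over nodes of level $|\nu|+d$ within distance $2|I_\nu|$ of $I_\nu$. The map $\Theta\mapsto\Theta^*$ is sublinear. It is bounded on $\ell_\infty$ and, since $q>2/3$, on $\ell_q$. Splitting the coefficients of $f$ at height $t$ and using Lemma 7.1(a), we get
$$\Theta_\nu(f)\le\Theta^*_\nu\le Ct+\gamma_\nu,\qquad\sum\gamma_\nu^q\le Cnt^q.\tag{3}$$

Let $E$ consist of $0$ and the left endpoints of the nodes with $\Theta_\nu(f)>\lambda/2$. Then $|E|\le1+CK^{-q}n$. Work on $\Omega$, and call $(j,x)$ *active* if $w_j(x)\ne0$. By (P1), an active pair has $\operatorname{dist}(x,E)\le2^{-j}$.

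By (1), up to a constant function,
$$f=Af+e_2+e_4,\qquad e_2=f-\bar f_p,\qquad e_4=\epsilon AZ .$$
Group the terms of $e_4$ by the standard node of level $j$ containing $x$. The resulting packets sit on a deterministic set of $O(J|E|)$ nodes. Their sizes have fourth moments at most $3\epsilon^4$. Lemma 7.1(b) and the hypothesis on $f$ give
$$\mathbb E\,\mathbf 1_\Omega\|\theta(e_4)\|_{\ell_4}^4\le C\lambda^4|E|/J,\qquad\mathbb E\|e_2\|_2^2\le C\lambda^{2-r}.\tag{4}$$

*Step 2: decomposition into chains.* At level $j$, add to $E$ its gaps of length at most $8\cdot2^{-j}$. Call the connected components of the resulting set *clusters*. They are nested as $j$ grows, so there are at most $2|E|$ distinct clusters in all.

Fix a cluster $Q$ and a point $z\in Q\cap E$. Consider the levels $4\le j\le J-4$ at which $Q$ is a cluster and has length at most $2^{-j}$. They form an interval $[j_1,j_2]$, possibly empty. The *chain* of $Q$ consists of the pairs $(j,x)$ at these levels with $x\in\mathbb D$ and $\operatorname{dist}(x,z)\le2^{1-j}$. Let $\nu_j$ be the standard node of level $j$ containing $z$. Distinct chains are disjoint, and they use distinct nodes $\nu_j$ at their common levels.

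The active pairs outside all chains occupy $O(|E|)$ standard nodes. This is clear for $j<4$ and for $j>J-4$. At any other level, a cluster of length $\ell>2^{-j}$ accounts for $O(2^j\ell)$ nodes. Each gap of length $g$ contributes to the total at most a constant times
$$\sum_{j:\ g\le8\cdot2^{-j}}2^jg\le16.$$

Let $\mathcal X$ consist of these nodes and the end nodes $\nu_{j_1},\nu_{j_2}$ of all chains. Then $|\mathcal X|\le C|E|$. The packets of $Af$ outside the chains have sizes at most $\Theta_\nu(f)$, with $\nu\in\mathcal X$.

*Step 3: decay along a chain.* Fix a chain. Let $U$ map $g$ to its coefficients $\langle g,\psi_{j,x}\rangle$ on the chain, where the inner product gives $(j,x)$ the weight $2^{j-J}$. Write $y=Uf=(y_i)_{j_1\le i\le j_2}$, grouped by level. Then
$$y=Sy+h,\qquad S=UU^*w,$$
where $h$ is the image under $U$ of $e_2+e_4$ and of the terms of $Af$ outside this chain. By Lemma 7.2, $\|S\|\le\rho$. The blocks of $S$ satisfy $\|S_{ii'}\|\le C2^{-|i-i'|/2}$.

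Consider an active wavelet $\psi_{j,x}$ that overlaps a wavelet of the chain.

- If $j<j_1$, then $x$ is near $\nu_j$.
- If $j\ge j_1$, a point of $E$ nearest to $x$ lies within $5\cdot2^{-j_1}$ of $z$, hence in $Q$. So either $(j,x)$ belongs to the chain, or $j>j_2$ and $\operatorname{dist}(x,z)\le2^{1-j_2}$.

Therefore (2) gives
$$\|h_i\|\le C\Big(2^{-(i-j_1)/2}\Theta^*_{\nu_{j_1}}+2^{-(j_2-i)/2}\Theta^*_{\nu_{j_2}}+\Theta_{\nu_i}(e_2)+\Theta_{\nu_i}(e_4)\Big).\tag{5}$$

We now use exponential weights, as in Combes and Thomas [6]. Fix $i_0\in[j_1,j_2]$, and let $\omega$ multiply level $i$ by $2^{-\delta|i-i_0|}$. For a small absolute $\delta>0$,
$$\|\omega S\omega^{-1}-S\|\le C\sum_{d\ge1}2^{-d/2}(2^{\delta d}-1)\le(1-\rho)/2.$$
It follows that
$$\|y_{i_0}\|\le\|\omega y\|\le\frac2{1-\rho}\|\omega h\|\le C\sum_i2^{-\delta|i-i_0|}\|h_i\|.\tag{6}$$

*Step 4: counting.* The packet of $Af$ at level $i$ of a chain has size at most $\|y_i\|$. Convolution with $2^{-\delta|\cdot|}$ is bounded on $\ell_\kappa$, $\ell_2$ and $\ell_4$. Split each chain packet in proportion to the contributions of $\Theta^*$, $e_2$ and $e_4$ in (5)–(6). Lemma 7.1 then gives $Af=g_\kappa+g_2+g_4$, where
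$$\|\theta(g_k)\|_{\ell_k}\le C\|\theta(e_k)\|_{\ell_k}\qquad(k=2,4)$$
and, by (3) and Hölder's inequality,
$$\|\theta(g_\kappa)\|_{\ell_\kappa}^\kappa\le C\sum_{\nu\in\mathcal X}(\Theta^*_\nu)^\kappa\le Ct^\kappa\big(|E|+|E|^{1-\kappa/q}n^{\kappa/q}\big).$$

Count the coefficients of $f$ above $t$ by Chebyshev's inequality, and integrate over $\Omega$ using (4):
$$\frac n2\le C\big(|E|+|E|^{1-\kappa/q}n^{\kappa/q}\big)+CK^2t^{-r}+CK^4|E|/J .$$
Divide by $n$ and let $t\to0$. We obtain $1/2\le C(K^{-q}+K^{\kappa-q})$, which is false for large $K$.

#### 7.3.3. Necessity of $W_r$ for $s>1$

Let $f\in MS(\bar f_p)$.

*Step 1: a bound up to logarithms.* Fix $j<J$, and list in order the $n_j$ standard nodes of level $j$ with $|\theta_\nu|>(C_1+1)J\lambda$. On $\Omega$, every origin cuts each of them. The left endpoints of every $J^2$-th node of the list delimit at least $n_j/J^2-1$ disjoint arcs $G$, each of length at least $J^22^{-j}$.

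Put $\varphi_G=|G|^{-1/2}\mathbf 1_G$. By Lemma 7.3, on $\Omega$,
$$|\langle Y-\bar f_p,\varphi_G\rangle|\le C\lambda/J\le\epsilon/2.$$
Since $\langle Y-f,\varphi_G\rangle$ is $\mathcal N(0,\epsilon^2)$, we get $\mathbb E\langle\bar f_p-f,\varphi_G\rangle^2\ge c\epsilon^2$. Bessel's inequality yields $n_j\le CJ^3\lambda^{-r}$.

The levels $j\ge J$ are controlled by $f\in\mathcal B$. Hence $N((C_1+1)J\lambda)\le CJ^4\lambda^{-r}$. By Proposition 5.1, $k^{s'}\sigma_k\to0$ for every $s'<s$. Fix $s'\in(1,s)$.

*Step 2: choice of scales.* Suppose that $k^s\sigma_k$ is unbounded. We choose Pólya peaks (see [10]). For each $L$, let $n$ maximize $\sigma_k\min\{(k/L)^s,(k/L)^{s'}\}$ over $k\ge1$. Then
$$\sigma_k\le(n/k)^s\sigma_n\quad(k\le n),\qquad\sigma_k\le(n/k)^{s'}\sigma_n\quad(k\ge n).\tag{7}$$
Moreover $n^s\sigma_n\ge\max_{k\le L}k^s\sigma_k\to\infty$. Limits below are taken as $L\to\infty$.

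Put $t=\sigma_n/\sqrt n$ and choose $\epsilon$ with $\lambda^2=8\cdot9^st^2$. Since $nt^r=(n^s\sigma_n)^r\to\infty$, we have $\lambda^{2-r}=o(nt^2)$.

Take a best approximation of $f$ with $\lfloor n/2\rfloor$ pieces, and subdivide the pieces so that each has squared error at most $\lambda^2/4$. By (7) this requires at most $n/2+4\cdot9^s\sigma_n^2/\lambda^2=n$ pieces. Their endpoints form a set $E$ as in Lemma 7.4.

*Step 3: many arcs with oscillation of order $t$.* In each complementary arc $G=(\alpha,\alpha+\ell)$ of $E$, take the arcs
$$I_i=(\alpha+\ell_i,\alpha+3\ell_i),\qquad\ell_i=2^{-i-2}\ell,\quad i\ge0,$$
and their mirror images, counting $I_0$ once. Together they form a family $\mathcal W$ that covers each point at most twice, with $\operatorname{dist}(I,E)\ge|I|/2$.

Let $v_i$ be the mean of $f$ on $I_i$, and $o_i=\operatorname{osc}_{I_i}(f)$. Comparing on $I_i\cap I_{i+1}$ gives $|v_i-v_{i+1}|\le C\ell_i^{-1/2}(o_i+o_{i+1})$. Hence
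$$\|f-v_0\|_{L_2(I_k)}\le C\sum_{i\le k}2^{(i-k)/2}o_i.$$
The same holds for the mirror images. Young's inequality and summation over $G$ give
$$\sum_{I\in\mathcal W}\operatorname{osc}_I(f)^2\ge c\sum_G\operatorname{osc}_G(f)^2\ge c\sigma_n^2=cnt^2 .$$

Compare $f$ with a best approximation with $D_0n$ pieces, separating the arcs that contain one of its jumps from the others. By (7), the arcs with $\operatorname{osc}_I(f)\le\eta t$ contribute at most $2(D_0\eta^2+D_0^{-2})nt^2$ to the sum. Choose $D_0$ large and then $\eta$ small. All the oscillations are at most $\lambda/2\le Ct$. So at least $4c_1n$ arcs have $\operatorname{osc}_I(f)>\eta t$, for fixed $c_1,\eta>0$.

*Step 4: contradiction.* Fix an outcome in $\Omega$ with $\|\bar f_p-f\|_2^2\le C\lambda^{2-r}$. Let $D$ be a large integer, on which the constants below do not depend. Let $g$ be a best approximation of $f$ with $Dn$ pieces. By (7),
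$$\|\bar f_p-g\|_2^2\le2D^{-2s'}nt^2+o(nt^2).\tag{8}$$

The arcs of $\mathcal W$ of length at most $2^{-j}$ satisfy
$$\Big(\sum\operatorname{osc}_I(f)^2\Big)^{1/2}\le C\sum_i\min(1,2^{(i-j)/2})2^{-iu}\le C2^{-ju}.\tag{9}$$
Here we used $f\in\mathcal B$, $u<1/2$, and the fact that a wavelet oscillates only on arcs containing one of its jumps.

From the $4c_1n$ arcs, remove the following:

- those shorter than $D^22^{-J}$, which number $o(n)$ by (9);
- those with $\|\bar f_p-f\|_{L_2(I)}>\eta t/2$, which also number $o(n)$;
- those containing more than $k=D/c_1$ jumps of $g$, which number at most $2c_1n$.

Eventually at least $c_1n$ arcs remain.

On a remaining arc $I$, the values of $\bar f_p$ span an interval of length $R\ge ct|I|^{-1/2}$. By Lemma 7.4 they move by steps of at most $\Delta=Ct2^{-J}|I|^{-3/2}$. For large $D$ we have $\Delta\le R/(16(k+1))$.

The function $g$ takes at most $k+1$ values on $I$. So at least half of the interval of length $R$ lies at distance at least $R/(4(k+1))$ from these values. To cross that half, $\bar f_p$ must spend at least $cR/\Delta$ grid intervals inside $I$ at distance at least $R/(8(k+1))$ from $g$. Thus
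$$\|\bar f_p-g\|^2_{L_2(I)}\ge c\,2^{-J}\frac{R^3}{\Delta k^2}\ge ct^2D^{-2}.$$

Summing over $I$ and using (8) gives $cD^{-2}\le D^{-2s'}$. This is false for large $D$. Hence $f\in\mathcal A^s=W_r$.

#### 7.3.4. Necessity of $\mathcal A^s_{\rm tree}$ for $p=2$

Let $s\ne1$ and $f\in MS(\bar f_2)$. We now know that $f\in W_r$. For $\lambda=2^{-n}$ with $n$ large, fix an outcome in $\Omega$ with $\|\bar f_2-f\|_2^2\le C\lambda^{2-r}$. Put $T_n=\{\nu:\pi_\nu>1/2\}$, which is a tree. Set $T_n=\emptyset$ for the finitely many other $n$.

If $\nu\notin T_n$ and $|\theta_\nu|>C_2\lambda$ with $C_2$ large, Lemma 7.3 gives $|\theta_\nu(\bar f_2)|\le\frac34|\theta_\nu|$. Therefore
$$b(T_n)\le16\|\bar f_2-f\|_2^2+\sum\theta_\nu^2\mathbf 1\{|\theta_\nu|\le C_2\lambda\}\le C2^{-n(2-r)}.$$

Let $\nu\in T_n$ have level $j\ge2$. The interior of $I_\nu$ meets $a+2^{2-j}\mathbb Z$ for at most a quarter of the origins. Every other origin that cuts $\nu$ keeps a node of level $j-2$ meeting $I_\nu$. Hence $|T_n|\le3+C\operatorname{Av}|\mathcal T_{2,a}|$.

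Put $M_n=1+\max_{i\le n}2^{-ir}|T_i|$. For $n\ge d$, Lemma 7.6 applied to $T_0,\dots,T_{n-d}$ gives
$$2^{-nr}|T_n|\le C2^{-dr}M_n+C4^d.$$
Fix $d$ with $C2^{-dr}\le1/2$. Then $M_n$ is bounded, and $f\in\mathcal A^s_{\rm tree}$. □

### 7.4. Proof of Theorem 5.2

On the circle minus $\{0\}$, $f'$ is locally Lipschitz. We treat $x>0$; the other half is identical. Put $H(x)=x^{-3/2}/\log(1/x)$. Then
$$f'(x)=-\pi H(x)\big(\cos(\pi/x)+O(x)\big),\qquad|f''(x)|\le CH(x)x^{-2}.$$

For $i\ge1$ let $D_i=(2^{-i-1},2^{-i}]$ and
$$H_i=2^{3i/2}/i,\qquad h_i=(\lambda/H_i)^{2/3},\qquad N_i=2^{-i}/h_i=(\lambda i)^{-2/3}.$$
Set $i_0=\lfloor J/3\rfloor$, $i_1=i_0-\lceil10\log_2J\rceil$ and $\eta=J^{-1/3}$. For $i\le i_0$, Lemma 7.5 applies to arcs in $D_i$, with $2^{-j}$ a small multiple of $h_i$.

*Step 1: near the singularity.* On $|x|\le2^{-i_0}$ we have $|f|\le C\lambda^{1/3}$. Lemma 7.5, with $2^{-j}$ a small multiple of $\lambda^{4/3}$, bounds the loss on $|x|\le2^{-i_0-1}$ by $C\lambda^{4/3}$ on $\Omega$. The zones $D_i$ with $i_1<i\le i_0$ add at most
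$$C\lambda^2\sum_{i_1<i\le i_0}(N_i+J^2)\le C\lambda^{4/3}.$$
By convexity, these bounds pass to $\bar f_p$.

*Step 2: good and bad arcs.* For $i\le i_1$ we have $N_i\ge c2^iJ^9$. Divide $D_i$ into arcs $G$ of length between $J^3h_i$ and $2J^3h_i$. On the tripled arc $3G$, $f'$ varies by at most $CH_iJ^{-6}$.

On a node of level $l$, the Haar coefficient is $-2^{-3l/2}/4$ times a weighted mean of $f'$. Accordingly, put $\beta_l=4\lambda2^{3l/2}$. Call $G$ *good* if, for some $j$ and throughout $3G$,
$$|f'|\ge\eta H_i,\qquad(1+\eta)\beta_{j-1}\le|f'|\le(1-\eta)\beta_j .$$
Otherwise call it *bad*.

Put $\delta_i=\eta+2^{-i/2}$. At each point $x$ of a bad arc, either $|\cos(\pi/x)|\le C\delta_i$, or $\log|\pi H(x)\cos(\pi/x)|$ is within $C\delta_i$ of some $\log\beta_l$.

Write $1/x=k+y$, with $2^i\le k<2^{i+1}$ and $0\le y<1$. The first alternative restricts $y$ to a set of measure $O(\delta_i)$. For fixed $y$, $\log H(1/(k+y))$ increases with $k$ by steps of at least $c2^{-i}$, over a bounded range. So the second alternative holds for $O(2^i\delta_i)$ values of $k$.

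The bad arcs thus fill a proportion $O(\delta_i)$ of $D_i$. By Lemma 7.5, their total loss on $\Omega$ is at most
$$C\lambda^2\sum_{i\le i_1}N_i\delta_i\le C\lambda^{4/3}\sum_{i\le J}i^{-2/3}\big(J^{-1/3}+2^{-i/2}\big)\le C\lambda^{4/3}.$$

*Step 3: cancellation on good arcs.* On a good arc, $ch_i\le2^{-j}\le C\eta^{-2/3}h_i$. Fix $x\in G$ and an origin $a$, and let $I_l$ be the node of level $l$ containing $x$. On $\Omega$ the following hold.

- The strict descendants of $I_j$ have $|\hat\theta|\le(2^{-3/2}+1/2)\lambda<\lambda$. They are discarded.
- The nodes $I_l$ with $j-\lceil\log_2J\rceil\le l\le j-2$ lie in $3G$ and have $|\hat\theta|>\lambda$, so they are alive. The coarsest has $|\hat\theta|>J\lambda$ and is kept by (P2). Hence they are all kept.

The cell of $x$ is therefore $I_{j-1}$, $I_j$ or $I_{j+1}$. In each case, $\hat f_{p,a}(x)$ is within $C\lambda2^{j/2}$ of the mean of $Y$ on $I_j$.

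The cell is $I_j$ unless the noise in the coefficient of $I_{j-1}$ or $I_j$ exceeds $\eta\lambda$. This has probability at most $4e^{-cJ^{1/3}}\le C/J$. Writing $F_a$ for the mean of $f$ on $I_j$, we obtain
$$\mathbb E\,\mathbf 1_\Omega|\hat f_{p,a}(x)-F_a|^2\le C2^j(\lambda^2/J+\epsilon^2)\le\frac{C\lambda^2}{Jh_i}.$$

The average over $a$ of the midpoint of $I_j$ is within $2^{-J}$ of $x$. Expanding $f$ to first order at $x$ gives
$$|\operatorname{Av}F_a-f(x)|\le CH_i\big(2^{-J}+J^{-6}2^{-j}\big)\le\frac{C\lambda}{J\sqrt{h_i}}.$$
The good arcs thus contribute at most $C\lambda^2J^{-1}\sum_{i\le i_1}N_i\le C\lambda^{4/3}$. This proves the upper bound.

*Step 4: a single origin.* For $i$ above some constant $i_*$, a fixed proportion of the arcs $G\subset D_i$ satisfy $|f'|\ge cH_i$. By Lemma 7.5, on $\Omega$ the estimator $\hat f_{p,a}$ is constant there on grid intervals of length $\asymp h_i$. Each such interval inside $G$ contributes at least $cH_i^2h_i^3=c\lambda^2$ to the loss. Hence
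$$\mathbb E\|\hat f_{p,a}-f\|_2^2\ge c\lambda^2\sum_{i_*\le i\le i_1}N_i\ge c\lambda^{4/3}J^{1/3}.\qquad\square$$
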